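# Equilibrium Learning in Core-Selecting Auctions: Convergence of Pseudogradient Dynamics Beyond Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Pseudogradient Ascent (NPGA) finds accurate Bayesian Nash equilibria (BNE) of combinatorial auctions in experiments, but its convergence theorem applies to none of these auctions. We prove a theorem that does. It concerns NPGA with weight decay and a feasibility penalty, admits nonconvex networks, and requires monotonicity only after the price-taking bidders are fixed at truthful bids. We verify this condition in local-global auctions. With all bidders learning simultaneously and suitably wide networks, almost surely all late iterates are $\epsilon$-BNE, for any prescribed $\epsilon>0$. The result covers the nearest-VCG, nearest-bid, proportional and nearest-zero rules with correlated values. For two i.i.d. local bidders who share a network and may randomize, it covers every continuous, anonymous, minimum-revenue core-selecting rule.

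## 1 Introduction

Spectrum licenses and other complementary goods are often sold in core-selecting combinatorial auctions [3]. These auctions are not truthful, so their performance has to be judged in equilibrium. Even in the standard local-global model, closed-form equilibria are available only for particular rules and priors [2].

Heidekrüger, Sutterer, Kohring, Fichtl and Bichler [1] introduced NPGA to compute such equilibria. Their Proposition 1 asserts convergence to a $Z(2L\sigma\sqrt d+\delta)$-BNE if payoffs are strictly concave in each bidder's own bid and the networks are convex in their parameters. Local-global auctions violate the first hypothesis, and the second forces the networks to be affine. Concavity is also too weak for the stated conclusion, as Section 4 shows. The success of NPGA on its main benchmark has therefore lacked a proof.

We give two results.

- **Theorem 1** corrects the proposition and extends it to nonconvex networks and to a class of games that may be discontinuous, nonconcave and nonmonotone.
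- **Theorem 2** proves last-iterate convergence, to any accuracy, in core-selecting auctions. It includes all six core-selecting local-local-global (LLG) settings tested in [1]. To our knowledge, it is the first convergence guarantee for gradient-based learning in Bayesian core-selecting auctions.

We can treat all payment rules at once because they all collect the same total from the winning locals. With two locals, this total determines the interaction term in the monotonicity inequality.

Sections 2 and 3 give the model and earlier work. Section 4 states the general theorem, and Section 5 applies it. The proofs follow the conclusion.

## 2 Problem statement

**Bayesian games.** In a game $G=(\mathcal I,\mathcal A,\mathcal V,F,u)$, a type profile $v\sim F$ is drawn from a bounded subset of a Euclidean space. Bidder $i$ observes $v_i$ and bids in $\mathcal A_i$, a product of closed intervals. Payoffs $u_i(v_i,b)$ grow at most linearly in $b$, uniformly in $v_i$. A strategy is an integrable map $\beta_i:\mathcal V_i\to\mathcal A_i$.

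We use the $\ell_1$-norm $|\cdot|$ for bids and the Euclidean norm $\|\cdot\|$ for parameters. For functions of $v_i$, put $\|\phi\|_1=\mathbb E|\phi|$ and $\langle\phi,\psi\rangle=\mathbb E[\phi\cdot\psi]$.

**Equilibria.** Let $\bar u_i(v_i,b_i,\beta_{-i})$ be the ex-interim utility and $\tilde u_i(\beta)$ the ex-ante utility. The *loss* of bidder $i$ is $\sup_{\alpha_i}\tilde u_i(\alpha_i,\beta_{-i})-\tilde u_i(\beta)$. A profile is an (ex-ante) *$\epsilon$-BNE* if no loss exceeds $\epsilon$.

We call $j$ a *price taker* if $v_j\ge0$ is scalar, $\mathcal A_j=[0,\infty)$, and
$$u_j=(v_j-\tau_j)\,\mathbf 1\{b_j>\tau_j\}$$
for a threshold $\tau_j(b_{-j})\ge0$. Truthful bidding, $\beta_j=\mathrm{id}$, is then weakly dominant, and the loss of any $\beta_j$ is at most $\|\beta_j-\mathrm{id}\|_1$.

**Local-global auctions.** Each of $n\ge2$ local bidders wants a different item. Their values and bids lie in $[0,1]$. A global bidder $0$ wants all the items. Her value is uniform on $[0,n]$ and independent of theirs. The case $n=2$ is the LLG auction.

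Let $B=b_1+\dots+b_n$. Under a *minimum-revenue core-selecting rule*, the global bidder wins and pays $B$ if $b_0>B$, so she is a price taker. Otherwise the locals win, and their payments satisfy
$$0\le p_i\le b_i,\qquad p_1+\dots+p_n=b_0. \tag{1}$$
We assume that $p$ is continuous on $\{b_0\le B\}$. The rule is *anonymous* if permuting the local bids permutes the payments.

## 3 Related work

*Learning in auctions.* Bichler et al. [5] study NPGA in symmetric auctions and aim at local equilibria in parameter space. Monotonicity fails already in first- and second-price auctions [6]. The closest positive result is due to Bichler, Hierhager and Höhener [7], who prove global last-iterate convergence of symmetric gradient play in first-price, unit-demand pay-as-bid and related games. Their dynamics act directly on bid functions, and they note that neural parametrizations need a separate argument. Gradient learning in first-price auctions is also studied in [8, 9]. For core-selecting auctions, Ausubel and Baranov [2] derive LLG equilibria, and Bosshard et al. [4] compute equilibria by iterated best responses and verify them afterwards.

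*Gradient dynamics in monotone games.* Joint monotonicity is the classical condition for uniqueness and convergence [10, 11]. The network results [13, 14] rely on nondegenerate Jacobians onto a finite-dimensional strategy space. With a continuum of types, the Jacobian of a finite network is never onto.

*Borrowed ideas.* Tatarenko and Kamgarpour [12] combine joint Gaussian smoothing with Tikhonov regularization, and we do the same in parameter space. Weight decay in evolution strategies appears in [16], and joint perturbation of policy networks in [17]. The small curvature of wide networks is the principle behind lazy training [15]. Integrating a payment rule over the global bid is an instance of the correspondence between rationing and cost sharing [18]. Our use of (1) is in the spirit of rank-one games [19] and stable games [20].

## 4 Pseudogradient dynamics with price-taking bidders

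**Policy networks.** A network is a measurable map $\pi_i(v_i,\theta_i)$ that is locally Lipschitz in $\theta_i$. Its values and local Lipschitz constants are bounded by a polynomial in $\|\theta_i\|$, uniformly in $v_i$. It represents the strategy $\beta_i^\theta=P\pi_i(\cdot,\theta_i)$, where $P$ clips to $\mathcal A_i$. For $\mathcal A_i=[0,\infty)$, this is a ReLU output layer. Parameters are measured from a reference network and kept in the ball $\Theta_i$ of radius $r\ge1$.

Our main example is the *shallow network* of width $m$,
$$\pi(v,\theta)=\beta^0(v)+a_0+\frac1{\sqrt m}\sum_{l=1}^m a_l\,\rho\big((w_l^0+w_l)\cdot(v,1)\big),\qquad\theta=(a_0,a,w), \tag{2}$$
with one copy per output coordinate. Both layers are trained. The activation $\rho$ is Lipschitz and not affine, and $\rho'$ has bounded variation. ReLU, SELU and tanh all qualify. The offset $\beta^0$ is bounded. For scalar bids we take $\beta^0=\mathrm{id}$, which corresponds to the truthful pretraining in [1].

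Unless stated otherwise, we fix initial weights such that $\frac1m\sum_{l\le m}\|w_l^0\|^2$ is bounded and every open ball contains a positive lower asymptotic fraction of the $w_l^0$. Almost every i.i.d. Gaussian sequence has both properties.

**Policy pseudogradients.** In iteration $t\ge1$, draw $v\sim F$ and independent standard Gaussian vectors $\xi_i$. Put $z_i=\pi_i(v_i,\theta_i^t+\sigma_i\xi_i)$ and run one auction at the bids $Pz_i$. Each bidder then computes
$$\varphi_i=u_i(v_i,Pz)-Z|z_i-Pz_i|,\qquad
\theta_i^{t+1}=\Pi_{\Theta_i}\Big(\theta_i^t+\frac4{\lambda(t+1)}\Big(\frac{\varphi_i\xi_i}{\sigma_i}-\lambda\theta_i^t\Big)\Big). \tag{3}$$
Here $\Pi$ is Euclidean projection and $Z>0$ is the gradient bound in Definition 1. We write $\beta^t=\beta^{\theta^t}$. Let $M^2<\infty$ bound the second moment of the joint update direction on the product of the balls.

Rule (3) differs from [1] in three ways: infeasible outputs are penalized, the weights decay and are kept in a ball, and all bidders perturb at once. It still uses only realized payoffs. From here on, NPGA means (3).

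**Limits of the earlier criterion.** Definition 1 of [1] holds the opponents fixed, so it expresses only concavity in the own bid. This does not suffice. Take two players with one type each, $\mathcal A_i=\mathbb R$, $\pi_i=\theta_i$, and
$$u_i=-\sqrt{1+(b_i-b_{-i}-1)^2}.$$
The stated hypotheses of [1, Proposition 1] hold with $Z=L=d=1$ and any $\delta>0$. The two numbers $b_i-b_{-i}-1$ sum to $-2$, so some player always has loss at least $\sqrt2-1$. This exceeds the claimed bound $2\sigma+\delta$ for small $\sigma$ and $\delta$.

The network condition of [1] asks that $g\circ\pi_i$ be convex for every convex $g$. Applying it to a linear $g$ and to $-g$ shows that $\pi_i$ is affine in its parameters.

**A convergence criterion.** We impose joint monotonicity, but only on part of the game.

**Definition 1 (Residual monotonicity).** Split the bidders into a set $\mathcal S$ of size $n$ and a possibly empty set $\mathcal T$ of price takers. Let $G^\circ$ be the game among $\mathcal S$ when $\mathcal T$ bids truthfully. We call $G$ *residually monotone* if the following hold.

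1. The ex-interim utilities of $G^\circ$ are continuously differentiable in the own bid, with partial derivatives bounded by $Z$. The gradients $V_i[\beta](v_i)=\nabla_{b_i}\bar u_i^\circ(v_i,\beta_i(v_i),\beta_{-i})$ satisfy, for all profiles $\alpha,\beta$,
$$\sum_{i\in\mathcal S}\langle V_i[\beta]-V_i[\alpha],\beta_i-\alpha_i\rangle\le0. \tag{4}$$
2. There is a continuous, concave, nondecreasing $\omega$ with $\omega(0)=0$ such that, for all $\beta$ and $i\in\mathcal S$,
$$|\tilde u_i(\beta)-\tilde u_i^\circ(\beta_{\mathcal S})|\le\omega\Big(\sum_{j\in\mathcal T}\|\beta_j-\mathrm{id}\|_1\Big).$$

**Definition 2 (Regular policy network).** The network of $i\in\mathcal S$ is *$(s,\kappa,\delta)$-regular* at noise level $\sigma$ if the following hold for all $\theta,\theta'\in\Theta_i$. Here $J_i$ is the parameter Jacobian, $s>0$, and expectations are over $v_i$ and $\xi$.

1. *Bid noise:* $\mathbb E|\pi_i(v_i,\theta+\sigma\xi)-\pi_i(v_i,\theta)|\le s$.
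2. *Curvature:*
$$\mathbb E\big|\pi_i(v_i,\theta'+\sigma\xi)-\pi_i(v_i,\theta+\sigma\xi)-J_i(v_i,\theta+\sigma\xi)(\theta'-\theta)\big|\le\tfrac\kappa2\|\theta'-\theta\|^2.$$
3. *Expressiveness:* against every opponent profile in $G^\circ$, some best response $\alpha_i$ satisfies $\|\alpha_i-\pi_i(\cdot,\vartheta_i)\|_1\le\delta$ for some $\vartheta_i\in\Theta_i$.

**Theorem 1.** *Let $G$ be residually monotone, and let $\mathcal S$ use $(s,\kappa,\delta)$-regular networks at noise level $\sigma$. Let $\lambda>0$ satisfy $\lambda\ge2Z\kappa$. Let $\mathcal T$ use shallow networks with $\beta^0=\mathrm{id}$, noise level $\sigma_0\le\min\{1,1/\lambda\}$ and width at least $\sigma_0^{-2}$. Then there are parameters $\theta^*$ for $\mathcal S$, independent of $\sigma_0$, with the following properties.*

1. *The profile $(\beta^{\theta^*},\mathrm{id})$ is an $\epsilon$-BNE of $G$ for*
$$\epsilon=Z(\delta+s)+\frac{\lambda r^2}2+2nZs\Big(1+\ln^+\frac D{2ns}\Big),$$
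*where $D=\delta+\max_i\sup_{\theta,\theta'\in\Theta_i}\|\beta_i^\theta-\beta_i^{\theta'}\|_1$.*
2. *From every starting point, almost surely,*
$$\limsup_t\sum_{j\in\mathcal T}\|\beta_j^t-\mathrm{id}\|_1\le x_0,\qquad
\limsup_t\|\theta_{\mathcal S}^t-\theta^*\|\le\frac{2\sqrt n\,\omega(x_0)}{\lambda\sigma}.$$
*Here $x_0=C|\mathcal T|r^3\sqrt{\sigma_0/\lambda}$, with $C$ independent of the widths, $r$, $\lambda$ and the noise levels. Both bounds vanish as $\sigma_0\to0$.*
3. *If $\mathcal T=\emptyset$, then $\theta^t\to\theta^*$ almost surely, and $\mathbb E\|\theta^t-\theta^*\|^2\le16M^2/(\lambda^2t)$ for $t\ge2$.*

The proof is in Appendix A. For the affine networks of [1], we have $\kappa=0$ and $s\le L\sigma\sqrt d$, and $\lambda$ may be arbitrarily small. The case $\mathcal T=\emptyset$ thus gives a valid form of their bound, up to a factor $n$ and a logarithm in the smoothing term.

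For the nonconvex networks (2), Lemma 1 in the supplement gives $s=O(r\sigma)$, with no factor $\sqrt d$, and $\kappa=O(r/(\sigma\sqrt m))$. Both vanish when $\sigma=m^{-1/4}$ and $m\to\infty$.

## 5 Results for core-selecting auctions

A local-global auction is not a monotone game: against constant local bids, the global bidder's ex-interim payoff is a step function. It also has degenerate equilibria, such as the one in which she bids $2n$ and the locals bid zero.

The residual game behaves better. Against a truthful global bidder, local $i$ receives
$$\frac{v_iB-R_i(b)}n,\qquad R_i(b)=\int_0^Bp_i(b,b_0)\,db_0. \tag{5}$$
Write $c_i=\partial R_i/\partial b_i$ when this derivative exists. The table lists the standard rules, with the level $y\ge0$ determined by (1).

| Rule | $p_i$ | $c_i$ |
|---|---|---|
| nearest-VCG ($n=2$) | $\frac12\big(b_0+(b_0-b_{-i})^+-(b_0-b_i)^+\big)$ | $(b_i+B)/2$ |
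| proportional | $b_0b_i/B$ | $(b_i+B)/2$ |
| nearest-bid | $(b_i-y)^+$ | $\sum_j\min\{b_i,b_j\}$ |
| nearest-zero ($n=2$) | $\min\{b_i,y\}$ | $\max\{b_1,b_2\}$ |

Two locals *share a network* if they use the same parameters, perturb them independently, and average their updates before projecting. Their values are *conditionally i.i.d.* if they are i.i.d. given some common random variable. This includes the prior of [1, 2], under which the values coincide with a fixed probability and are otherwise independent.

**Theorem 2.** *Consider a local-global auction in one of the following cases.*

- **(a)** *The rule is nearest-bid or proportional with any $n$, or nearest-VCG with $n=2$. The locals' values have an arbitrary joint distribution, and the locals use separate networks.*
- **(b)** *There are two locals with conditionally i.i.d. values and a shared network. The rule is anonymous, and $c_i$ is continuous, nondecreasing in $b_i$, and strictly increasing in $b_i$ on $b_i\ge b_{-i}$. Nearest-zero is an example.*
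- **(c)** *There are two locals with i.i.d. values, and the rule is any anonymous rule. The locals share a network that outputs a lottery over a bid grid, through the output layer of Appendix B.*

*For every $\epsilon>0$, there are shallow networks and hyperparameters such that, when all $n+1$ bidders run NPGA from any starting point, almost surely $\beta^t$ is an $\epsilon$-BNE for all large $t$.*

*In (a), there is a unique pure BNE $\beta^*$ with a truthful global bidder, up to null sets. In (b), there is a unique symmetric one. In both cases we also obtain $\limsup_t\|\beta_i^t-\beta_i^*\|_1\le\epsilon$ almost surely for every bidder.*

*If, in (a) or (b), the rule is in the table and $\beta^*$ is Lipschitz, then suitably initialized ReLU networks of size $\mathrm{poly}(1/\epsilon)$ reach expected loss at most $\epsilon$ after $\mathrm{poly}(1/\epsilon)$ auctions.*

The closed-form equilibria of [2] are Lipschitz, so the last claim applies to all six core-selecting LLG settings of [1]. Case (c) assumes neither concavity nor differentiability in the bids.

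## 6 Conclusion and future work

Pseudogradient learning with nonconvex networks provably finds approximate equilibria of local-global core-selecting auctions, although these games are not monotone. Weight decay keeps the global bidder near her truthful reference strategy, and the revenue constraint gives the locals' game the structure needed for convergence.

The guarantee is for the modified rule (3). It uses wide networks in the lazy regime and a smaller noise level for the global bidder. We have not proved convergence for general global priors, for nearest-zero with separate local networks, or for the first-price and LLLLGG auctions of [1].

## Appendix A. Proof of Theorem 1

We first construct a stable parameter profile for $G^\circ$. We then treat the price takers as a source of bias and finally bound the loss. Sums run over $\mathcal S$ unless stated otherwise. Put $\Theta=\prod_{i\in\mathcal S}\Theta_i$ and $\mu=\lambda/2$.

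**Step 1: the output layer.** Let $\Omega(z)=Z|z-Pz|$. Given $z$ and a vector $V$ with entries in $[-Z,Z]$, define $W$ coordinatewise. Set $W_k=V_k$ if $z_k$ lies in its bid interval, $W_k=Z$ if it lies below, and $W_k=-Z$ if it lies above. Then for every $z'$,
$$W\cdot(z'-z)\ge V\cdot(Pz'-Pz)+\Omega(z)-\Omega(z'). \tag{6}$$
Indeed, $(W-V)\cdot(Pz'-Pz)\ge0$ holds in each coordinate, $W\cdot(Pz-z)=\Omega(z)$, and $W\cdot(z'-Pz')\ge-\Omega(z')$.

For a profile $z$ of unclipped strategies, apply this construction at each type with $V=V_i[Pz]$, and call the result $W_i[z]$. Let $\hat u_i(z)=\tilde u_i^\circ(Pz)-\mathbb E\,\Omega(z_i)$ be the expected fitness. By (4), $\tilde u_i^\circ$ is concave in the own strategy. With (6), this gives
$$\hat u_i(z_i',z_{-i})\le\hat u_i(z)+\langle W_i[z],z_i'-z_i\rangle. \tag{7}$$

**Step 2: the parameter game.** Write $z_i^\theta=\pi_i(\cdot,\theta_i+\sigma\xi_i)$ and $b^\theta=Pz^\theta$. The mean pseudogradient in $G^\circ$ is $g_i(\theta)=\mathbb E[\xi_i\hat u_i(z^\theta)]/\sigma$. It is continuous, being a derivative of a Gaussian convolution.

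Fix the opponents. By Rademacher's theorem and Fubini's theorem, at almost every parameter vector the fitness is differentiable, and so is $\pi_i(v_i,\cdot)$ for almost every $v_i$. At such a point, both sides of (7) are differentiable in the parameters of $z_i'$, and they touch. Their gradients therefore agree. Gaussian integration by parts now yields
$$g_i(\theta)=\mathbb E\big[J_i(v_i,\theta_i+\sigma\xi_i)^\top W_i[z^\theta](v_i)\big].$$
The entries of $W_i$ are bounded by $Z$, so the curvature bound gives
$$\mathbb E\langle W_i[z^\theta],z_i^{\theta'}-z_i^\theta\rangle\le g_i(\theta)\cdot(\theta_i'-\theta_i)+\tfrac{Z\kappa}2\|\theta_i'-\theta_i\|^2. \tag{8}$$

Bound the left side from below by (6), add the same inequality with $\theta$ and $\theta'$ exchanged, and sum over $i$. The penalties cancel, leaving
$$(g(\theta)-g(\theta'))\cdot(\theta-\theta')\le Z\kappa\|\theta-\theta'\|^2+\mathbb E\sum_i\langle V_i[b^\theta]-V_i[b^{\theta'}],b_i^\theta-b_i^{\theta'}\rangle. \tag{9}$$
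The last term is nonpositive by (4).

By Brouwer's theorem, $\theta\mapsto\Pi_\Theta(\theta+g(\theta)-\lambda\theta)$ has a fixed point $\theta^*$. It satisfies
$$(g_i(\theta^*)-\lambda\theta_i^*)\cdot(\vartheta_i-\theta_i^*)\le0\qquad(\vartheta_i\in\Theta_i). \tag{10}$$
Since $Z\kappa\le\lambda/2$, (9) and (10) imply
$$(g(\theta)-\lambda\theta)\cdot(\theta-\theta^*)\le-\mu\|\theta-\theta^*\|^2\qquad(\theta\in\Theta). \tag{11}$$

**Step 3: convergence.** By Lemma 3, the mean pseudogradient of a price taker $j$ has inner product at most $Cr^4\sigma_0$ with $\theta_j$, whatever the others do. Lemma 2 with target $0$ gives
$$\limsup_t\|\theta_j^t\|^2\le Cr^4\sigma_0/\lambda\quad\text{almost surely}.$$
Put $x_t=Cr\sum_{j\in\mathcal T}(\sigma_0+\|\theta_j^t\|)$. By Lemma 1, $x_t$ bounds the price takers' total mean distance from truthful bidding, with or without perturbation. Moreover, $\limsup_t x_t\le x_0$.

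Condition on the past and on the perturbations of $\mathcal S$. By Definition 1 and Jensen's inequality, the expected fitness of $i\in\mathcal S$ differs from its value in $G^\circ$ by at most $\omega(x_t)$. Since $\mathbb E|e\cdot\xi_i|\le1$ for every unit vector $e$, the joint mean pseudogradient differs from $g(\theta^t_{\mathcal S})$ by at most $\sqrt n\,\omega(x_t)/\sigma$ in norm.

By (11) and Young's inequality, Lemma 2 applies with target $\theta^*$ and
$$q_t=n\,\omega(x_t)^2/(\mu\sigma)^2. \tag{12}$$
This proves claims 2 and 3.

**Step 4: the perturbed limit.** Let $b=b^{\theta^*}$, $z=z^{\theta^*}$ and $W_i=W_i[z]$. Take any strategy $\alpha_i$ and $\vartheta_i\in\Theta_i$ with $\|\alpha_i-\pi_i(\cdot,\vartheta_i)\|_1\le\delta$. Using (6), then the bid-noise bound, then (8) and (10),
$$\begin{aligned}
\mathbb E\langle V_i[b],\alpha_i-b_i\rangle&\le\mathbb E\langle W_i,\alpha_i-z_i\rangle\\
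&\le Z(\delta+s)+\mathbb E\langle W_i,z_i^\vartheta-z_i\rangle\\
&\le Z(\delta+s)+\lambda\theta_i^*\cdot(\vartheta_i-\theta_i^*)+\tfrac\lambda2\|\vartheta_i-\theta_i^*\|^2.
\end{aligned}$$
The last two terms sum to $\frac\lambda2(\|\vartheta_i\|^2-\|\theta_i^*\|^2)$. Hence
$$\mathbb E\langle V_i[b],\alpha_i-b_i\rangle\le\Gamma:=Z(\delta+s)+\lambda r^2/2. \tag{13}$$

**Step 5: removing the perturbation.** Let $\bar\beta=\beta^{\theta^*}$, and let $\alpha_i$ be the best response to $\bar\beta_{-i}$ from Definition 2. For $y\in[0,1]$, put $\gamma^y=(\bar\beta_i+y(\alpha_i-\bar\beta_i),\bar\beta_{-i})$ and $f(y)=\tilde u_i^\circ(\gamma^y)$. By (4),
$$\sum_j\langle V_j[\gamma^y],\gamma_j^y-b_j\rangle\le\sum_j\langle V_j[b],\gamma_j^y-b_j\rangle.$$
Let $N=\sum_j\|\bar\beta_j-b_j\|_1$, so that $\mathbb EN\le ns$. The left side is at least $yf'(y)-ZN$. The right side is at most $y\langle V_i[b],\alpha_i-b_i\rangle+ZN$. Taking expectations gives $f'(y)\le\Gamma+2nZs/y$.

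We also have $f'(y)\le ZD$. The loss of $i$ is therefore
$$f(1)-f(0)\le\Gamma+Z\int_0^1\min\{D,2ns/y\}\,dy\le\Gamma+2nZs\Big(1+\ln^+\frac D{2ns}\Big).$$
Truthful price takers have zero loss, so claim 1 follows. ∎

## Appendix B. Proof of Theorem 2

Take $\mathcal T=\{0\}$. We use Steps 1–4 of Appendix A, which do not rely on the expressiveness condition. They use (4) only to obtain concavity in the own strategy and to bound the last term of (9).

These steps also apply to a shared network in a symmetric game, with $\Theta$ replaced by its diagonal. The shared update is the projection onto that set. On it $g_1=g_2$, so (10) still holds for each local. The last term of (9) then has to be nonpositive only on the diagonal.

**Continuity in the global bid.** Let $\omega_p$ be a concave modulus of continuity of the payments in $b_0$. Replacing $b_0$ by $v_0$ changes a local's payoff by at most $\omega_p(a)$, unless $|b_0-v_0|>a$ or $|v_0-B|\le a$. If $\mathbb E|b_0-v_0|=x$, these events have probabilities at most $x/a$ and $a$. Local payoffs lie in $[-1,1]$, so choosing $a=\sqrt x$ gives condition 2 of Definition 1 with
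$$\omega(x)=\omega_p(\sqrt x)+4\sqrt x.$$
In the tabulated rules, the payments are nondecreasing in $b_0$ and sum to $b_0$. They are thus 1-Lipschitz in $b_0$, and $\omega(x)=5\sqrt x$ works.

By (5), the utilities of $G^\circ$ are uniformly continuous in the $L^1$-distance. Consequently, a profile close to an approximate BNE with a truthful global bidder is itself an approximate BNE, with an additional error that vanishes uniformly with the distance.

**The tabulated rules.** For nearest-VCG and proportional payments, integration gives $R_i=b_iB/2$. For the other two rules, $|db_0/dy|=N(y):=\#\{j:b_j>y\}$. Changing variables gives
$$R_i^{\rm bid}=\int_0^{b_i}(b_i-y)N(y)\,dy,\qquad R_i^{\rm zero}=b_iB-R_i^{\rm bid}.$$
Differentiation yields the table.

For local bid vectors $b,b'$, put $\Delta=b-b'$ and $Q(b,b')=\sum_i\Delta_i(c_i(b)-c_i(b'))$. By (5), the left side of (4) equals $-\frac1n\mathbb E\,Q(\beta(v),\alpha(v))$.

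**Monotonicity in case (a).** If $c_i=(b_i+B)/2$, then $Q=\frac12\sum_i\Delta_i^2+\frac12(\sum_i\Delta_i)^2$.

For nearest-bid, the change in $\min\{b_i,b_j\}$ equals $y\Delta_i+(1-y)\Delta_j$ for some $y\in[0,1]$, and
$$(\Delta_i+\Delta_j)(y\Delta_i+(1-y)\Delta_j)=\Delta_i\Delta_j+y\Delta_i^2+(1-y)\Delta_j^2. \tag{14}$$
Summing over pairs gives $Q\ge\sum_i\Delta_i^2+\sum_{i<j}\Delta_i\Delta_j$. Thus $Q\ge\frac12\sum_i\Delta_i^2$ for all three rules.

**Monotonicity in case (b).** By (1), every rule satisfies
$$R_1+R_2=B^2/2. \tag{15}$$
Define the convexity gap
$$E_i(b,b')=R_i(b_i',b_{-i})-R_i(b)-c_i(b)(b_i'-b_i)\ge0,$$
and let $\square R=R(b)+R(b')-R(b_1',b_2)-R(b_1,b_2')$. Then
$$E_i(b,b')+E_i(b',b)=\Delta_i(c_i(b)-c_i(b'))-\square R_i.$$
Since $\square(B^2/2)=\Delta_1\Delta_2$, equation (15) gives
$$Q=\Delta_1\Delta_2+K,\qquad K=\sum_{i=1}^2\big(E_i(b,b')+E_i(b',b)\big)\ge0. \tag{16}$$

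We claim that $K>0$ when $\Delta_1\Delta_2\neq0$. By symmetry, suppose $b_1$ is the largest of the four bids. Then $b_1'<b_1$, and at least one of $b_2,b_2'$ is below $b_1$. Against that bid, $R_1$ is not affine on $[b_1',b_1]$, so the corresponding gap is positive. By compactness,
$$k(x):=\min\{K:|\Delta_1|,|\Delta_2|\ge x\}>0\qquad(0<x\le1).$$
For nearest-zero, (14) applied to the maximum gives $k(x)\ge x^2$.

For symmetric profiles, perturbed or not, $\Delta_1$ and $\Delta_2$ are the same function of $(v_1,\xi_1)$ and $(v_2,\xi_2)$. They are therefore conditionally i.i.d. It follows that $\mathbb E\Delta_1\Delta_2\ge0$ and, by Jensen's inequality, that
$$\Pr(|\Delta_1|\ge x,\ |\Delta_2|\ge x)\ge\Pr(|\Delta_1|\ge x)^2.$$
So (16) yields $\mathbb EQ\ge k(x)\Pr(|\Delta_i|\ge x)^2\ge0$. In particular,
$$\mathbb E|\Delta_i|\le x+\sqrt{\mathbb EQ/k(x)}. \tag{17}$$
In case (a), (17) holds for all profiles with $k(x)=x^2/2$.

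**Conclusion of (a) and (b).** A continuous monotone operator on a nonempty, closed, bounded, convex subset of a Hilbert space has a solution to its variational inequality [23, Chapter III]. Apply this in $L^2$ to $-V$, restricted to symmetric profiles in (b). We obtain $\beta^*$ with $\langle V_i[\beta^*],\alpha_i-\beta_i^*\rangle\le0$ for all $i$ and $\alpha_i$. By concavity, these inequalities characterize pure equilibria. Two solutions satisfy $\mathbb EQ\le0$ and hence coincide by (17).

Given $\delta>0$, choose the hyperparameters in this order.

1. By Lemma 1, choose $r$ so that all sufficiently wide networks approximate each $\beta_i^*$ within $\delta$.
2. Put $\lambda=\delta/r^2$.
3. Put $\sigma=m^{-1/4}$, and take $m$ large enough for the approximation and for $s\le\delta$ and $2Z\kappa\le\lambda$.

Then $\Gamma\le(2Z+1)\delta$. Sum (13) with $\alpha_i=\beta_i^*$ and use the variational inequality of $\beta^*$. This gives $\mathbb EQ(b^{\theta^*},\beta^*)\le n^2\Gamma$, so by (17),
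$$\|\beta_i^{\theta^*}-\beta_i^*\|_1\le s+x+n\sqrt{\Gamma/k(x)}.$$
Choosing first $x$ and then $\delta$ small makes this arbitrarily small. Finally, choose $\sigma_0$ small and the global network of width $\lceil\sigma_0^{-2}\rceil$. Step 3 and the Lipschitz bound of Lemma 1 place all late iterates as close to $\beta^*$ as desired. The bound on their losses follows by continuity.

**Polynomial bounds.** Suppose $\beta_i^*-\mathrm{id}$ is Lipschitz. Interpolate it linearly at the points $j/N$. The error is $O(1/N)$, and the interpolant is a constant plus $\sum_{j=0}^{N-1}\gamma_j(v-j/N)^+$ with bounded $\gamma_j$. Initialize $m/N$ neurons at each weight $(1,-j/N)$. Output weights $\gamma_jN/\sqrt m$ then represent the interpolant with norm $O(N)$. Thus $r=O(1/\delta)$ suffices.

For the tabulated rules, $R_i$ is Lipschitz, $k(x)\ge x^2/2$ and $\omega(x)^2=25x$. All the choices above, and also $M$, are therefore polynomial in $1/\epsilon$ or inverse polynomial. The expectation bound of Lemma 2 gives
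$$\mathbb Ex_t\le x_0+\mathrm{poly}(1/\epsilon)\,t^{-1/2}.$$
Since (12) is linear in $x_t$, a second application gives
$$\mathbb E\|\theta_{\mathcal S}^t-\theta^*\|^2\le100nx_0/(\lambda\sigma)^2+\mathrm{poly}(1/\epsilon)\,t^{-1/2}.$$
This proves the last claim of the theorem.

**Case (c).** Fix a grid of $N$ bids, fine enough that rounding any deviation changes (5) by at most $\epsilon/2$. A local's action is now a probability vector on the grid, and the residual payoffs are bilinear in these vectors.

The output layer $P$ is Euclidean projection onto the simplex, known as sparsemax [21]. Thus $Pz=(z-\gamma\mathbf1)^+$ for a scalar $\gamma=\gamma(z)$. Put $\nu(z)=(\gamma\mathbf1-z)^+$, so that $z=Pz+\gamma\mathbf1-\nu(z)$. In (3), use the penalty $\Omega(z)=2Z|\nu(z)|$.

To verify (6), set $W_k=2Z$ outside the support of $Pz$. On the support set $W_k=V_k-\chi$, where $\chi$ is chosen so that $W\cdot\mathbf1=0$. Then $\chi\ge-Z$, which has two consequences.

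- The vector $W+\chi\mathbf1-V$ is nonnegative and vanishes on the support. Hence $W\cdot(Pz'-Pz)\ge V\cdot(Pz'-Pz)$.
- Every $W_k\le2Z$. Hence $W\cdot\nu(z')\le\Omega(z')$, with equality for $z'=z$.

These facts give (6). The entries of $W$ are bounded in absolute value by $2NZ$, and $P$ is Lipschitz. Steps 1–4 therefore apply with $2NZ$ in place of $Z$ in the estimates.

It remains to check the last term of (9). Let $\Delta_i(k)$ be the change in the probability that $i$ bids $k$, so $\sum_k\Delta_i(k)=0$. Terms of (5) that depend on only one bid cancel. By (15), the term in question equals
$$-\frac12\,\mathbb E\sum_{k,l}\frac{(k+l)^2}2\Delta_1(k)\Delta_2(l)=-\frac12\Big(\mathbb E\sum_kk\,\Delta_1(k)\Big)^2\le0,$$
because $\Delta_1$ and $\Delta_2$ are i.i.d. This holds for every anonymous rule.

With independent values, the ex-interim payoff from bid $k$ is $v_ik/2$ minus a function of $k$, up to a term that does not depend on $k$. The largest optimal grid bid is therefore nondecreasing in $v_i$. As a lottery, this best response has coordinates that are indicators of intervals. Such functions form a totally bounded subset of $L^1$, so Lemma 1 approximates all of them within $\delta$ using a single radius $r$.

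Choose $\lambda$ and $m$ as before. By (13) and bilinearity, $\beta^{\theta^*}$ has loss $O(\delta)$ against grid deviations, with a constant that depends only on $N$. Take $\delta$ small and then $\sigma_0$ small. Step 3 and continuity finish the proof. ∎

## Supplementary material: auxiliary results

Constants $C$ may depend on $Z$, $\rho$, the type set, the output dimension and the bound on $\frac1m\sum_l\|w_l^0\|^2$. For the network (2), write $\hat v=(v,1)$ and $y_l=(w_l^0+w_l)\cdot\hat v$. Tildes denote perturbed quantities. Given $v$, the variables $\tilde a_l$ and $\tilde y_l$ are independent Gaussians with standard deviations $\sigma$ and $\sigma\|\hat v\|\ge\sigma$. For $\sigma\le1$ and $\|\theta\|\le r$, the Lipschitz property of $\rho$ gives
$$\frac1m\sum_l\mathbb E\rho(\tilde y_l)^2\le Cr^2, \tag{S.1}$$
and the same bound holds without perturbation.

**Lemma 1.** *For $\sigma\le1$, the network (2) is $Cr$-Lipschitz on the ball of radius $r$. It satisfies conditions 1 and 2 of Definition 2 with $s=Cr\sigma$ and $\kappa=Cr/(\sigma\sqrt m)$. For every totally bounded set in $L^1$ and every $\delta>0$, there is an $r$ such that all sufficiently wide networks approximate each member within $\delta$, using parameters of norm at most $r$.*

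*Proof.* It suffices to treat one output. The Lipschitz bound follows from (S.1) and Cauchy–Schwarz.

The perturbation changes the output by
$$(\tilde a_0-a_0)+\frac1{\sqrt m}\sum_l(\tilde a_l-a_l)\rho(\tilde y_l)+\frac1{\sqrt m}\sum_la_l\big(\rho(\tilde y_l)-\rho(y_l)\big).$$
Each term has root mean square at most $Cr\sigma$. For the second, use independence and (S.1). For the third, use Cauchy–Schwarz and $\|a\|\le r$.

For the curvature, let neuron $l$ move by $(\Delta a_l,\Delta w_l)$ and put $h=\Delta w_l\cdot\hat v$. Its linearization error is $m^{-1/2}$ times
$$\Delta a_l\big(\rho(\tilde y_l+h)-\rho(\tilde y_l)\big)+\tilde a_l\int_0^h\big(\rho'(\tilde y_l+u)-\rho'(\tilde y_l)\big)\,du.$$
The density of $\tilde y_l$ is at most $1/\sigma$, so $\mathbb E|\rho'(\tilde y_l+u)-\rho'(\tilde y_l)|\le|u|\,\mathrm{TV}(\rho')/\sigma$. Also $\mathbb E|\tilde a_l|\le2r$. The displayed expression therefore has mean absolute value at most $Cr(\Delta a_l^2+\|\Delta w_l\|^2)/\sigma$. Summing over $l$ gives $\kappa$.

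For the approximation, a finite net reduces the claim to a single target $\alpha$. For continuous nonpolynomial $\rho$, finite sums $\sum_k\gamma_k\rho(u_k\cdot\hat v)$ are uniformly dense in the continuous functions on any compact set [24]. Choose such a sum within $\delta/2$ of $\alpha-\beta^0$ in $L^1$.

Take disjoint balls around the $u_k$, so small that moving each $u_k$ within its ball changes the sum by at most $\delta/2$. If $N_k$ initial weights lie in ball $k$, give each of those neurons the output weight $\gamma_k\sqrt m/N_k$. Set all other parameters to zero. The error is at most $\delta$, and $\|\theta\|^2=\sum_k\gamma_k^2m/N_k$ stays bounded as $m\to\infty$. Only this last argument uses the spread of the initial weights. ∎

The next lemma uses the weighting argument of [22].

**Lemma 2.** *Let $\theta^{t+1}=\Pi(\theta^t+\frac2{\mu(t+1)}h_t)$, where $\Pi$ projects onto a compact convex set containing $\theta^1$ and a target $\theta^*$. Put $X_t=\|\theta^t-\theta^*\|^2$, and let $\mathbb E_t$ denote expectation given the past. Suppose that $\mathbb E_t\|h_t\|^2\le M^2$ and*
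$$2\,\mathbb E_th_t\cdot(\theta^t-\theta^*)\le-\mu(X_t-q_t)$$
*for bounded $q_t\ge0$. Then $\limsup X_t\le\limsup q_t$ almost surely, and*
$$\mathbb EX_{T+1}\le\frac2{T(T+1)}\sum_{t\le T}t\,\mathbb Eq_t+\frac{4M^2}{\mu^2(T+1)}.$$

*Proof.* Put $N_t=(h_t-\mathbb E_th_t)\cdot(\theta^t-\theta^*)$. Since $\Pi$ is nonexpansive,
$$t(t+1)X_{t+1}\le t(t-1)X_t+2tq_t+\frac{4t}\mu N_t+\frac4{\mu^2}\|h_t\|^2.$$
Sum over $t\le T$ and divide by $T(T+1)$. Taking expectations gives the second claim.

The $N_t$ are martingale differences with bounded variance, so $\sum N_t/t$ converges almost surely. So does $\sum\|h_t\|^2/t^2$. By Kronecker's lemma, the contributions of the last two terms tend to zero. This gives the first claim. ∎

**Lemma 3.** *Let a price taker use (2) with $\beta^0=\mathrm{id}$, $\sigma\le1$ and $m\ge\sigma^{-2}$. Against any opposing bids that are independent of her perturbation, her mean pseudogradient $g$ satisfies $g\cdot\theta\le Cr^4\sigma$ whenever $\|\theta\|\le r$.*

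*Proof.* Condition on her value $v$ and her threshold $\tau$. Write her unclipped bid as $v+Y+\sigma\zeta$, where $\zeta$ is the perturbation of $a_0$ and
$$Y=a_0+m^{-1/2}\sum_l\tilde a_l\rho(\tilde y_l).$$
Because $\tau\ge0$, she wins exactly when the unclipped bid exceeds $\tau$. Averaging her fitness over $\zeta$ gives a smooth function $\psi(Y)$. With $h=\tau-v$ and $\phi_\sigma$ the $N(0,\sigma^2)$ density,
$$\psi'(Y)=-h\,\phi_\sigma(h-Y)+Z\Pr\nolimits_\zeta(v+Y+\sigma\zeta<0).$$

The derivative of $Y$ in the direction $\theta$ is $Y-e$, where
$$e=\frac1{\sqrt m}\sum_l\Big((\tilde a_l-a_l)\rho(\tilde y_l)-\tilde a_l\,\rho'(\tilde y_l)\,w_l\cdot\hat v\Big).$$
Hence $g\cdot\theta=\mathbb E[\psi'(Y)(Y-e)]$. By independence, (S.1) and Cauchy–Schwarz,
$$(\mathbb Ee^2)^{1/2}\le Cr\sigma+Cr\,(r^2/m+\sigma^2)^{1/2}\le Cr^2\sigma.$$

For the first term of $\psi'$, complete the square:
$$-h(Y-e)=-h^2+h(h-Y+e)\le\tfrac14(h-Y+e)^2\le\tfrac12(h-Y)^2+\tfrac12e^2.$$
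Since $u^2\phi_\sigma(u)\le\sigma$ and $\phi_\sigma\le1/\sigma$, this term contributes at most $\sigma+\mathbb Ee^2/\sigma$.

On the event in the second term, $v\ge0$ implies $Y\le\sigma|\zeta|$. That term therefore contributes at most $Z(\sigma+\mathbb E|e|)$. The total is at most $Cr^4\sigma$. ∎
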